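# A Superquadratic Computational Gap for Stable Sparse Recovery with Tight Frames, Assuming Exponential Hardness of Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal $\boldsymbol x=\boldsymbol D\boldsymbol v$ that is $k$-sparse in a tight frame with $d$ elements is stably determined by $O(k\log d)$ Gaussian measurements. We show that efficient recovery can require many more. We assume that learning with errors in dimension $N$, with polynomial modulus, needs circuits of size $2^{N^{1-o(1)}}$. This follows from the same worst-case quantum hardness for approximating the length of the shortest lattice vector within polynomial factors.

For every $1<\mu<1+2/\sqrt3\approx2.15$ we construct a distribution on pairs $(\boldsymbol D,\boldsymbol x)$, with $k$ polylogarithmic in $d$, that defeats every algorithm running in time polynomial in $d$. Given $\boldsymbol D$ and $(k\log d)^\mu$ Gaussian measurements with superpolynomially small noise, such an algorithm does asymptotically no better than returning zero. The same holds for every efficient encoder that sends this many bits, and for improper sparse linear regression with a known Gaussian covariance.

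**Index Terms**

Compressed sensing, tight frame, restricted isometry property, sparse linear regression, learning with errors.

## I. Introduction

Consider the measurements

$$\boldsymbol y=\boldsymbol A\boldsymbol x+\boldsymbol e,\qquad \boldsymbol x=\boldsymbol D\boldsymbol v,\qquad \|\boldsymbol v\|_0\le k. \tag{1}$$

Here $\boldsymbol A\in\mathbb R^{m\times n}$, and $\boldsymbol D\in\mathbb R^{n\times d}$ is a tight frame, normalized so that $\boldsymbol D\boldsymbol D^\top=\boldsymbol I$. The goal is to recover $\boldsymbol x$, not $\boldsymbol v$. The usual hypothesis on $\boldsymbol A$ comes from [2].

**Definition 1.** *The D-RIP constant $\delta_k$ is the least $\delta$ such that $\big|\|\boldsymbol A\boldsymbol D\boldsymbol v\|_2^2-\|\boldsymbol D\boldsymbol v\|_2^2\big|\le\delta\|\boldsymbol D\boldsymbol v\|_2^2$ whenever $\|\boldsymbol v\|_0\le k$.*

For fixed $t$ and $\delta$, a Gaussian matrix with $m\ge C_{t,\delta}k\log d$ rows has $\delta_{tk}\le\delta$ with high probability [2]. Least squares over all supports of size $k$ then has error at most $2\|\boldsymbol e\|_2/\sqrt{1-\delta_{2k}}$, but it examines $\binom dk$ supports.

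Ge, Wen, Chen, Weng and Lai [1] studied three convex alternatives, improving on [3], [4]. Suppose that $\delta_{tk}<\sqrt{(t-1)/(t+8)}$ for some $t>1$ and that $\|\boldsymbol D^\top\boldsymbol A^\top\boldsymbol e\|_\infty\le\lambda/2$. They proved that a minimizer $\hat{\boldsymbol x}$ of $\lambda\|\boldsymbol D^\top\tilde{\boldsymbol x}\|_1+\frac12\|\boldsymbol A\tilde{\boldsymbol x}-\boldsymbol y\|_2^2$ satisfies

$$\|\hat{\boldsymbol x}-\boldsymbol x\|_2\le C\sqrt k\,\lambda+C'\,\frac{\|(\boldsymbol D^\top\boldsymbol x)_{-\max(k)}\|_1}{\sqrt k}, \tag{2}$$

where the subscript deletes the $k$ largest entries in magnitude.

The stated aim of [1] is the model (1). However, the last term of (2) need not be small under (1). Greedy methods avoid this term only by assuming a near-optimal projection onto the sparse signals [5], [6]. So the question behind [1] remains: can an efficient method recover every signal in (1) from about $k\log d$ measurements?

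For Gaussian $\boldsymbol A$, this is a case of sparse linear regression with covariance proportional to $\boldsymbol D^\top\boldsymbol D$. The output may be dense, so the learner is called *improper*. The closest published results are the following.

- The lower bounds of [7], [8] use specially chosen designs and require a sparse output.
- Gupte, Vafa and Vaikuntanathan [9] gave reductions from lattice problems. Their result for isotropic Gaussian designs concerns the regime where the signal is not identifiable.
- Kelner, Koehler, Meka and Rohatgi [10], and independently Buhai, Ding and Tiegel [11], gave evidence that improper learners need about $k^2$ samples. They use an average-case hypothesis on negatively spiked sparse PCA, supported by low-degree calculations. The covariance must be hidden from the learner, since it reveals the spike.
- Chandrasekaran, Meka and Stavropoulos [12] showed that random supports are easy. They also noted the lack of an accepted hard instance with random design.

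We use a standard cryptographic assumption instead. Call a procedure *feasible* if, for some constant $\gamma>0$, it is computed by randomized circuits of size $2^{N^{1-\gamma}}$. Two sequences of distributions are *indistinguishable* if every feasible test has advantage $N^{-\omega(1)}$.

**Assumption 1 (exponential hardness of LWE).** *Let $q$ be prime with $N\le q\le N^{O(1)}$, and let $\boldsymbol s\in\mathbb F_q^N$ be uniform. Then polynomially many independent samples $(\boldsymbol a,\langle\boldsymbol a,\boldsymbol s\rangle+\xi)$ are indistinguishable from uniform. Here $\boldsymbol a\in\mathbb F_q^N$ is uniform and $\xi$ is an $\mathcal N(0,N)$ variable rounded to an integer.*

Regev [13, Theorem 1.1 and Section 4] gave a polynomial-time quantum reduction to this problem from the worst-case gap shortest vector problem, in the same dimension and with approximation factor $\tilde O(q\sqrt N)$. Hence Assumption 1 holds unless, for some $\gamma>0$, quantum circuits of size $2^{N^{1-\gamma}}$ solve that problem with a polynomial factor in infinitely many dimensions.

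Put $\mu_*=1+2/\sqrt3$. Under Assumption 1 we prove the following for every $1<\mu<\mu_*$.

- There are random tight frames, with $k$ polylogarithmic in $d$, containing a $k$-sparse signal of length $n>(k\log d)^\mu$ that looks independent of the frame (Theorem 1).
- No feasible method recovers this signal from $(k\log d)^\mu$ bits, or from that many slightly noisy Gaussian measurements (Theorem 2).
- The same sample bound holds for improper sparse regression with known covariance (Theorem 3).

To the best of our knowledge, no polynomial gap for these problems was previously known from a worst-case assumption.

The proof encrypts a random sign vector so that decryption is a sum of $k$ real vectors, each selected from a public table by a short secret label. These tables form the frame. The difficulty is that a table has only $2^{N^{1-\gamma}}$ entries, so no label can hold an LWE secret. Moreover, a sum modulo $q$ of many table entries is not a real linear combination, because of carries. Lemma 2 resolves this by splitting each decryption between exactly two short labels. Polynomial interpolation then removes most of the labels on one side, which takes the exponent past 2.

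Several ingredients are borrowed.

- Sharing one table of products among many inner products goes back to Schönhage and Coppersmith [14]. Its recent use in data structures [15] suggested Lemma 2.
- Lemma 1 is a variant of matching vector codes [16].
- The object in Lemma 2 resembles a pseudorandom synthesizer [17], and its composition step resembles key switching [18].
- We also use local rounding of shares [19], interpolation as in private information retrieval [20], Nisan–Wigderson designs [21], and the incompressibility of pseudorandom strings [22].

*Notation.* Logarithms are to base 2, and limits are taken as $N\to\infty$. For $z\in\mathbb F_q$, $\bar z$ is its representative in $\{0,\dots,q-1\}$, and $|z|$ is the least absolute value of a representative. The rows of a matrix $E$ indexed by $\Omega$ form $E[\Omega]$. Matrices are paired by the entrywise inner product. Circuits read finitely many bits of each real input. We ignore the negligible error of sampling to that precision.

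Section II collects the lemmas. Section III states the results, Section IV proves them, and Section V concludes.

## II. Technical lemmas

The first lemma gives many families of functions on one set. On suitable blocks, one family has full rank while all the others together have small rank.

**Lemma 1.** *There are absolute constants $a_0\ge32$ and $\eta>0$ with the following property. Let $a\ge a_0$ be a power of two, let $M\ge1$ be an integer, and let $q\equiv1\pmod a$ be prime. Put*

$$H=a^{aM},\qquad \ell=a^M,\qquad \rho=2^{-M}\ell,\qquad L=\lceil2^{\eta aM}\ell\rceil .$$

*There are partitions $\mathcal P_1,\dots,\mathcal P_L$ of $[H]$ into blocks of size $\ell$, and matrices $E_1,\dots,E_L\in\mathbb F_q^{H\times\ell}$, such that for every $i$ and every $\Omega\in\mathcal P_i$:*

1. *$E_i[\Omega]$ is invertible;*
2. *the columns of all $E_{i'}[\Omega]$ with $i'\ne i$ lie in one subspace of dimension $\rho$.*

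*Proof.* See Appendix A. □

**Definition 2.** *A split cipher with parameters $(T,H,c,B)$ has fixed vectors $g_1,\dots,g_T\in\mathbb F_q^H$. For every $R\le N^{O(1)}$, it has a randomized polynomial-size procedure that turns a message $u\in\mathbb F_q^{R\times T}$ into:*

- *a key $w_p\in\mathbb F_q^c$ for each column $p$;*
- *a hint $h_r\in\mathbb F_q^H$ for each row $r$;*
- *public data, which include $z_{r,p}\in\mathbb F_q$ and $\phi_{r,p}\in\mathbb F_q^c$.*

*We require that, except with probability $2^{-\Omega(N)}$,*

$$\big|z_{r,p}+\langle\phi_{r,p},w_p\rangle-\langle g_p,h_r\rangle-u_{r,p}\big|\le B\quad\text{for all }r,p. \tag{3}$$

*We also require that, for every sequence of messages, the public data be indistinguishable from a fixed distribution that does not depend on the message.*

Since tests are circuits, the last property extends by averaging to random messages with side information. It suffices that both be independent of the cipher's own randomness.

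The next lemma is the main tool. Its keys and hints are much shorter than the LWE dimension, yet each can be reused any polynomial number of times.

**Lemma 2.** *Suppose Assumption 1 holds, and fix $\epsilon\in(0,1)$ and $C>0$. There are a constant $\gamma_0>0$ and a constant power of two $a$ with the following property. For all large $N$ and all primes $q\equiv1\pmod a$ with $N\le q\le N^{O(1)}$, there is a split cipher with*

$$T\ge N^C,\qquad H\le N^\epsilon,\qquad c\le N^{1-\gamma_0},\qquad B\le N^2 .$$

*Proof.* See Appendix B. □

The last two lemmas turn relations modulo $q$ into real linear relations. Put $\Lambda=\lfloor\sqrt q\rfloor$ and $\operatorname{rd}(z)=\lfloor\bar z/\Lambda\rfloor$.

**Lemma 3.** *Let $b,B\ge1$ be integers and let $z$ be uniform in $\mathbb F_q$. With probability at least $1-8(b+B)/\Lambda$,*

$$\operatorname{rd}(z+j\Lambda+\xi)=\operatorname{rd}(z)+j\quad\text{for all integers }|j|\le b,\ |\xi|\le B.$$

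*Proof.* The identity can fail in two ways. First, $\bar z$ may be among the first or last $b\Lambda+B$ residues, which has probability at most $2(b+B)/\Lambda$. Second, $\bar z$ may be within $B$ of one of the at most $2q/\Lambda$ multiples of $\Lambda$ in $[0,q)$, which has probability at most $6B/\Lambda$. □

**Lemma 4.** *For a vector-valued function $\Psi$ on $\{0,1\}^b$, define*

$$\widehat\Psi(j,Z)=\sum_{\beta'\in\{0,1\}^b}\Psi(\beta')\prod_{i:\,\beta'_i=1}Z_i\prod_{i:\,\beta'_i=0}(j-Z_i).$$

*Then for all $\alpha\in\mathbb Z^b$ and $\beta\in\{0,1\}^b$,*

$$\Psi(\beta)=\frac1{b!}\sum_{j=0}^b(-1)^{b-j}\binom bj\,\widehat\Psi(j,\alpha+j\beta). \tag{4}$$

*Proof.* Substitute $Z=\alpha+j\beta$. In the term indexed by $\beta'$, the $i$th factor is affine in $j$. Its slope is 1 if $\beta_i=\beta'_i$ and 0 otherwise. So $\widehat\Psi(j,\alpha+j\beta)$ is a polynomial in $j$ of degree at most $b$, whose coefficient of $j^b$ is $\Psi(\beta)$. The right side of (4) extracts this coefficient. □

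## III. Main results

### A. Tight frames with pseudorandom sparse signals

**Theorem 1.** *Suppose Assumption 1 holds, and let $1<\mu<\mu_*$. There are a constant $\gamma>0$ and, for all large $N$, integers $n,d,k$ and a random pair $(\boldsymbol D,\boldsymbol x)$ with the following properties.*

1. *The parameters satisfy $N^{1-\gamma}\le\log d\le3N^{1-\gamma}$ and $N\le k\le(\log d)^{11}$, and*
$$(k\log d)^{\mu+2\gamma}\le n\le N^{25}.$$
2. *$\boldsymbol D\in\mathbb R^{n\times d}$ is a tight frame with all entries equal to $\pm d^{-1/2}$. It is a union of rescaled orthonormal bases.*
3. *$\boldsymbol x$ is uniform on $\{\pm1\}^n$. With probability $1-o(1)$, $\boldsymbol x=\boldsymbol D\boldsymbol v$ for some $\boldsymbol v$ with $\|\boldsymbol v\|_0\le k$.*
4. *$(\boldsymbol D,\boldsymbol x)$ is indistinguishable from a pair $(\boldsymbol D_0,\boldsymbol x)$ in which $\boldsymbol D_0$ is independent of $\boldsymbol x$.*

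*Proof.* See Section IV-A. □

By part 1, every randomized algorithm with running time $d^{O(1)}$ is feasible. So is every one with running time $2^{(\log d)^{1+\gamma}}$.

### B. A lower bound on the number of measurements

**Theorem 2.** *Under the hypotheses of Theorem 1, let $(\boldsymbol D,\boldsymbol x)$ be the pair given there. In each of the following cases, with probability $1-o(1)$,*

$$\|\hat{\boldsymbol x}-\boldsymbol x\|_2\ge(1-o(1))\|\boldsymbol x\|_2 . \tag{5}$$

1. *A feasible encoder maps $(\boldsymbol D,\boldsymbol x)$ to $o(n)$ bits, and a feasible decoder computes $\hat{\boldsymbol x}$ from these bits and $\boldsymbol D$. The two may share random coins.*
2. *A feasible decoder computes $\hat{\boldsymbol x}$ from $(\boldsymbol D,\boldsymbol A,\boldsymbol A\boldsymbol x+\boldsymbol e)$. Here $\boldsymbol A$ has independent $\mathcal N(0,1/m)$ entries, $\boldsymbol e$ has independent $\mathcal N(0,\sigma^2\|\boldsymbol x\|_2^2/m)$ entries, both are independent of each other and of $(\boldsymbol D,\boldsymbol x)$, and*
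$$m\le(k\log d)^\mu,\qquad 2^{-k^\gamma}\le\sigma\le1 .$$

*Proof.* See Section IV-B. □

To compare with [1], take $m=\lfloor(k\log d)^\mu\rfloor$ and $\sigma=2^{-k^\gamma}$. For every fixed $t>1$, the D-RIP condition of [1] holds with high probability. Exhaustive search has relative error $O(2^{-k^\gamma})$, while every feasible method has relative error at least $1-o(1)$.

Hence the last term of (2) cannot be replaced by one that vanishes on the model (1). This applies to the approaches of [1] and to every other polynomial-time method. By part 1, adaptive or nonlinear measurements do not help either, as long as they are feasible and carry $o(n)$ bits.

Large redundancy is not essential for part 2. The tight frame $\boldsymbol D\oplus\boldsymbol I_d$ has redundancy below 2. The bound carries over to it by padding $\boldsymbol x$ with zeros and $\boldsymbol A$ with fresh Gaussian columns.

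### C. Sparse linear regression with known covariance

Write $\|\boldsymbol w\|_{\boldsymbol\Sigma}^2=\boldsymbol w^\top\boldsymbol\Sigma\boldsymbol w$.

**Theorem 3.** *Suppose Assumption 1 holds. Take $\mu,\gamma,d,k$ as in Theorem 1 and $m,\sigma$ as in Theorem 2. There is a random pair $(\boldsymbol\Sigma,\boldsymbol w^*)$ with the following properties.*

1. *$\boldsymbol\Sigma\in\mathbb R^{d\times d}$ is positive semidefinite with unit diagonal, $\|\boldsymbol w^*\|_0\le k$, and $\|\boldsymbol w^*\|_{\boldsymbol\Sigma}=1$.*
2. *Let a feasible learner receive $\boldsymbol\Sigma$ and $m$ independent samples*
$$\boldsymbol X_i\sim\mathcal N(\boldsymbol0,\boldsymbol\Sigma),\qquad Y_i=\langle\boldsymbol X_i,\boldsymbol w^*\rangle+\mathcal N(0,\sigma^2).$$
*Then its output $\hat{\boldsymbol w}\in\mathbb R^d$, sparse or not, satisfies $\|\hat{\boldsymbol w}-\boldsymbol w^*\|_{\boldsymbol\Sigma}^2\ge1-o(1)$ with probability $1-o(1)$.*

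*Proof.* See Section IV-C. □

Best subset selection has squared prediction error $O(\sigma^2k\log d/m)$ once $m$ exceeds a constant multiple of $k\log d$; see [10]. Compared with [10], [11], Theorem 3 gives an exponent above 2, reveals the covariance to the learner, and rests on worst-case lattice hardness.

## IV. Proofs

### A. Proof of Theorem 1

*Step 1: Parameters.* Put $\theta=2-\sqrt3$, so that $(2-\theta)/(1-\theta+\theta^2)=\mu_*$. Fix $\zeta\in(0,1/10)$ such that

$$\mu':=\frac{2-\theta}{1-\theta+\theta^2+4\zeta}>\mu .$$

Set $\epsilon=\zeta^2/4$ and

$$s=\Big\lfloor\frac{\log N}{\theta^2+2\zeta}\Big\rfloor,\qquad P=2^{\lceil(1-\theta)s\rceil},\qquad n=2^sP,\qquad k=\lceil2^{(1-\theta+2\zeta)s}\rceil .$$

For large $N$ we have $\log N\le s\le14\log N$, $n\le N^{25}$, and $N\le k\le N^{10.3}$.

Apply Lemma 2 with this $\epsilon$ and $C=14$. Choose a prime $q\equiv1\pmod a$ in $[N^{60},2N^{60}]$. One exists for large $N$ because $a$ is constant. A hint has $b=H\lceil\log q\rceil$ bits, and $b+3\le N^{2\epsilon}$ for large $N$.

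Choose sets $F_0,\dots,F_b\subseteq[s]$ with

$$|F_j|\ge(\theta-\zeta)s,\qquad |F_j\cap F_{j'}|\le(\theta^2+\zeta)s\quad(j\ne j'). \tag{6}$$

To see that they exist, include each element in each set independently with probability $\theta$. There are at most $N^{\zeta^2}$ conditions. By Hoeffding's inequality, each fails with probability at most $e^{-2\zeta^2s}\le N^{-2\zeta^2}$. Since $\theta^2+2\zeta\le1$, (6) implies

$$2^{|F_j\cap F_{j'}|}\le N^{1-\zeta}. \tag{7}$$

*Step 2: Encrypting the signal.* Index the coordinates of a uniform $\boldsymbol x\in\{\pm1\}^n$ by rows $r\in\{0,1\}^s$ and columns $p\in[P]$. Encrypt the message $(\Lambda x_{r,p})$, filling unused columns with zeros here and below. Denote the output by $w_p,h_r,z_{r,p},\phi_{r,p}$. Also publish independent uniform shifts $\tau_{r,p}\in\mathbb F_q$.

Apply Lemma 3 at the uniform point $\tau_{r,p}+\langle g_p,h_r\rangle$. Together with (3), it gives

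$$x_{r,p}=\operatorname{rd}\big(\tau_{r,p}+z_{r,p}+\langle\phi_{r,p},w_p\rangle\big)-\operatorname{rd}\big(\tau_{r,p}+\langle g_p,h_r\rangle\big), \tag{8}$$

outside a failure event that we bound in Step 3.

Let $\beta_r\in\{0,1\}^b$ be the binary encoding of $h_r$. Define $\Psi_r:\{0,1\}^b\to\mathbb Z^P$ as follows. Read the argument as a vector $h\in\mathbb F_q^H$, reducing modulo $q$, and return

$$\big(\operatorname{rd}(\tau_{r,p}+\langle g_p,h\rangle)\big)_{p\in[P]} .$$

The function $\Psi_r$ is public, and the last term of (8) is the $p$th entry of $\Psi_r(\beta_r)$.

*Step 3: Encrypting the hints.* Run one more independent copy of the cipher for each $j=0,\dots,b$. In copy $j$:

- the rows are the pairs $(r|_{F_j},i)$ with $i\in[b]$;
- the columns are the strings $r|_{F_j^c}$, of which there are at most $2^s\le T$;
- the message in row $(r|_{F_j},i)$ and column $r|_{F_j^c}$ is $j\Lambda\beta_r(i)$.

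The message is well defined because the two restrictions determine $r$.

At this entry of copy $j$, write $K^j_{r,i}$ for the key term $z+\langle\phi,w\rangle$ and $G^j_{r,i}$ for the hint term $\langle g,h\rangle$. By (3),

$$|K^j_{r,i}-G^j_{r,i}-j\Lambda\beta_r(i)|\le B .$$

Publish independent uniform shifts $\tau'_{r,i}\in\mathbb F_q$, and define

$$\alpha_r(i)=\operatorname{rd}\Big(\tau'_{r,i}+\sum_{j'=0}^bG^{j'}_{r,i}\Big),\qquad Z^j_r(i)=\operatorname{rd}\Big(\tau'_{r,i}+K^j_{r,i}+\sum_{j'\ne j}G^{j'}_{r,i}\Big). \tag{9}$$

Apply Lemma 3 at the uniform point that defines $\alpha_r(i)$. It gives

$$Z^j_r=\alpha_r+j\beta_r\qquad(0\le j\le b). \tag{10}$$

We have used Lemma 3 at $n+2^sb\le2N^{25}$ points. Each use fails with probability $O(N^2/N^{30})$. Hence (8) and (10) hold for all indices with probability $1-o(1)$.

*Step 4: Expressing the signal by short labels.* We define *slots*. Each has a secret label and a public rule that maps a label to a vector in $\mathbb Z^n$.

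There is one slot for each $p\in[P]$, with label $w_p$. Its vector $\boldsymbol U_p$ is supported on column $p$, where it equals the first term on the right of (8).

There is also one slot for each pair $(j,\omega)$ with $0\le j\le b$ and $\omega\in\{0,1\}^{F_j^c}$. Its *fiber* is the set of rows $r$ with $r|_{F_j^c}=\omega$. Its label consists of:

- the key of column $\omega$ in copy $j$;
- for each $j'\ne j$, the hints of copy $j'$ in all rows $(r|_{F_{j'}},i)$ with $r$ in the fiber and $i\in[b]$.

By (9), this label and the public data determine $Z^j_r$ for every $r$ in the fiber. The vector $\boldsymbol U_{j,\omega}$ equals $\widehat\Psi_r(j,Z^j_r)$ in each row $r$ of the fiber, and is zero elsewhere.

For each $j$, the fibers partition the rows. Therefore (8), (10) and Lemma 4 give

$$\boldsymbol x=\sum_{p}\boldsymbol U_p-\frac1{b!}\sum_{j=0}^b(-1)^{b-j}\binom bj\sum_\omega\boldsymbol U_{j,\omega}. \tag{11}$$

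Within a fiber only the coordinates in $F_j$ vary, so $r|_{F_{j'}}$ takes $2^{|F_j\cap F_{j'}|}$ values. By (7), every label has at most

$$\big(c+b^2HN^{1-\zeta}\big)\lceil\log q\rceil$$

bits. Here $c\le N^{1-\gamma_0}$ and $b^2H\le N^{5\epsilon}\le N^{\zeta/2}$.

Fix a positive $\gamma<\min\{\gamma_0,\ \zeta/2,\ (\mu'-\mu)/2\}$, which also gives $\gamma<1/20$. For large $N$, every label fits in $\kappa=\lceil N^{1-\gamma}\rceil$ bits. We extend each rule to all $\kappa$-bit strings by reading a string as a list of elements of $\mathbb F_q$ and ignoring unused bits.

*Step 5: The frame.* For every slot and every label, the entries of the resulting vector have magnitude less than $2^W$, where

$$W=(b+1)\lceil\log(2q)\rceil .$$

Indeed, $\widehat\Psi_r$ is a sum of $2^b$ terms, each of magnitude less than $q^{b+1}$. Add $2^W$ to each entry and expand in binary. This expresses the vector as a linear combination of $W+1$ sign vectors and the all-ones vector.

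List these sign vectors for all slots and all $2^\kappa$ labels, with repetitions, and add the all-ones vector. Let $\boldsymbol H_n$ be the Sylvester–Hadamard matrix, whose first column is all ones. For each listed vector $\boldsymbol f$, take the $n$ columns of $\operatorname{diag}(\boldsymbol f)\boldsymbol H_n$. Let $d$ be the total number of columns, and multiply them all by $d^{-1/2}$ to obtain $\boldsymbol D$.

Each of the $d/n$ blocks contributes $(n/d)\boldsymbol I$ to $\boldsymbol D\boldsymbol D^\top$. This proves part 2.

By (6), there are at most $(b+3)2^{(1-\theta+\zeta)s}$ slots. Every listed vector is a multiple of a column of $\boldsymbol D$. So for large $N$, (11) writes $\boldsymbol x$ as a combination of at most

$$(W+1)(b+3)2^{(1-\theta+\zeta)s}+1\le N^{5\epsilon}\,2^{(1-\theta+\zeta)s}\le k$$

columns. This proves part 3.

Next, $\kappa\le\log d\le\kappa+O(\log N)$. This gives the bounds on $\log d$, and hence $k\le N^{10.3}\le(\log d)^{11}$. Moreover,

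$$k\log d\le kN=O\big(2^{(1-\theta+\theta^2+4\zeta)s}\big),\qquad n\ge2^{(2-\theta)s}.$$

Thus $n=\Omega((k\log d)^{\mu'})$. Since $\mu+2\gamma<\mu'$, part 1 follows.

*Step 6: Indistinguishability.* The frame is computed from the public data alone by a circuit of size $2^{O(\kappa)}$. So it suffices to consider the public data together with $\boldsymbol x$.

Condition on $\boldsymbol x$ and on all the randomness of Step 2. The messages of Step 3 are then fixed, and its $b+1$ copies are independent. Replace their public data, one copy at a time, by the fixed distribution of Definition 2. Each replacement changes the acceptance probability of a feasible test by $N^{-\omega(1)}$.

The keys and hints of Step 2 now appear nowhere else. We may therefore replace the public data of that copy too. What remains is independent of $\boldsymbol x$, and applying Steps 4 and 5 to it defines $\boldsymbol D_0$. This proves part 4. □

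### B. Proof of Theorem 2

*Part 1.* Let the encoder send $m_0=o(n)$ bits, and put $\delta^2=2(m_0+\sqrt n)/n=o(1)$. Consider the feasible test that runs the encoder and the decoder, and accepts if

$$\langle\hat{\boldsymbol x},\boldsymbol x\rangle>\delta\sqrt n\,\|\hat{\boldsymbol x}\|_2. \tag{12}$$

Run it on $(\boldsymbol D_0,\boldsymbol x)$, and condition on $\boldsymbol D_0$ and all the coins. The decoder has at most $2^{m_0}$ possible outputs, and $\boldsymbol x$ is still uniform. By Hoeffding's inequality and a union bound, the test accepts with probability at most

$$2^{m_0}e^{-\delta^2n/2}\le e^{-\sqrt n}.$$

By Theorem 1, it accepts $(\boldsymbol D,\boldsymbol x)$ with probability $o(1)$. When (12) fails,

$$\|\hat{\boldsymbol x}-\boldsymbol x\|_2^2\ge\|\hat{\boldsymbol x}\|_2^2-2\delta\sqrt n\,\|\hat{\boldsymbol x}\|_2+n\ge(1-\delta^2)n .$$

This is (5).

*Part 2.* Treat $\boldsymbol A$ as shared coins. With probability $1-o(1)$, all entries of $\boldsymbol A\boldsymbol x$ lie in $[-n,n]$. The encoder clips them to this interval, rounds them to multiples of $\sigma/n$, and sends the resulting vector $\tilde{\boldsymbol y}$. The number of bits is

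$$O\big(m(k^\gamma+\log n)\big)=O\big((k\log d)^{\mu+\gamma}\big)=o(n).$$

The receiver samples $\boldsymbol e$ and runs the given decoder on $(\boldsymbol D,\boldsymbol A,\tilde{\boldsymbol y}+\boldsymbol e)$. If no clipping occurs, the total variation distance between $\tilde{\boldsymbol y}+\boldsymbol e$ and $\boldsymbol A\boldsymbol x+\boldsymbol e$ is at most

$$\frac{\|\tilde{\boldsymbol y}-\boldsymbol A\boldsymbol x\|_2}{\sigma\sqrt{n/m}}\le\frac m{n^{3/2}}=o(1).$$

Part 1 now gives (5). □

### C. Proof of Theorem 3

Condition on the event that $\boldsymbol x=\boldsymbol D\boldsymbol v$ for a $k$-sparse $\boldsymbol v$. This changes all probabilities by $o(1)$. Set

$$\boldsymbol\Sigma=\frac dn\boldsymbol D^\top\boldsymbol D,\qquad \boldsymbol w^*=\frac{\boldsymbol v}{\sqrt d}.$$

Then $\boldsymbol\Sigma$ has unit diagonal and $\|\boldsymbol w^*\|_{\boldsymbol\Sigma}^2=\|\boldsymbol x\|_2^2/n=1$.

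Given the data of Theorem 2, part 2, let $\boldsymbol a_i^\top$ be the $i$th row of $\sqrt m\boldsymbol A$. Form

$$\boldsymbol X_i=\sqrt{d/n}\,\boldsymbol D^\top\boldsymbol a_i,\qquad Y_i=\sqrt{m/n}\,y_i .$$

Since $\langle\boldsymbol X_i,\boldsymbol w^*\rangle=\langle\boldsymbol a_i,\boldsymbol x\rangle/\sqrt n$, these samples have the required distribution. Run the learner and return $\hat{\boldsymbol x}=\sqrt d\,\boldsymbol D\hat{\boldsymbol w}$. This decoder is feasible, and

$$\|\hat{\boldsymbol w}-\boldsymbol w^*\|_{\boldsymbol\Sigma}^2=\|\hat{\boldsymbol x}-\boldsymbol x\|_2^2/n .$$

Theorem 2 completes the proof. □

## V. Conclusion

Under exponential hardness of LWE, the D-RIP does not suffice for efficient stable recovery of signals that are sparse in a tight frame. For the frames constructed here, $(k\log d)^{2.15}$ Gaussian measurements are not enough, although $O(k\log d)$ suffice for exhaustive search. Thus a hypothesis beyond (1) and the D-RIP, such as the compressibility of $\boldsymbol D^\top\boldsymbol x$ used in [1], cannot be avoided.

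The results have four limits.

- They are asymptotic, with very large constants.
- They need a small amount of noise or finite measurement precision.
- The frame and signal are drawn together, so decoders with precomputed advice depending on the particular frame are not covered.
- We do not claim that $\mu_*$ is optimal. We have not been able to derive a superpolynomial gap from Assumption 1.

## Appendix A: Proof of Lemma 1

Put $L_0=\lfloor e^{a/20000}\rfloor$, and choose independent uniform vectors $u_1,\dots,u_{L_0}\in\{\pm1\}^a$. For $0\le f<a$, let $v_{l,f}$ agree with $u_l$ in the first $f$ coordinates and vanish elsewhere. Then $\langle v_{l,f},u_l\rangle=f$.

For $l\ne l'$, Hoeffding's maximal inequality gives

$$\Pr\Big[\max_f|\langle v_{l,f},u_{l'}\rangle|>a/64\Big]\le2e^{-a/8192}.$$

By a union bound, we can fix the vectors so that $|\langle v_{l,f},u_{l'}\rangle|\le a/64$ for all $f$ and all $l\ne l'$.

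Next, choose words in $[L_0]^M$ greedily, at pairwise Hamming distance at least $M/2$. Each choice excludes at most $2^ML_0^{M/2}$ words. So we obtain at least $(\sqrt{L_0}/2)^M$ words. With $\eta=10^{-5}$ and $a_0$ large, this is at least $(2^{\eta a}a)^M$. Keep $L$ of the words as indices for the partitions and matrices.

Identify $[H]$ with the group $(\mathbb Z_a^a)^M$. For a word $\boldsymbol l$, the partition $\mathcal P_{\boldsymbol l}$ consists of the cosets of the subgroup

$$\{(z_1u_{l_1},\dots,z_Mu_{l_M}):\boldsymbol z\in\mathbb Z_a^M\}.$$

This subgroup has order $\ell$. Let $\psi\in\mathbb F_q$ be a primitive $a$th root of unity. For $I=(I_1,\dots,I_M)$ and $\boldsymbol f\in\{0,\dots,a-1\}^M$, define

$$E_{\boldsymbol l}(I,\boldsymbol f)=\psi^{\sum_j\langle v_{l_j,f_j},I_j\rangle}.$$

Fix a coset $\Omega\in\mathcal P_{\boldsymbol l}$, parametrized by $\boldsymbol z$. Column $\boldsymbol f$ of $E_{\boldsymbol l}[\Omega]$ is a nonzero multiple of the character $\boldsymbol z\mapsto\psi^{\langle\boldsymbol f,\boldsymbol z\rangle}$. These characters form a basis of $\mathbb F_q^\Omega$, which proves part 1.

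For another word $\boldsymbol l'$, column $\boldsymbol f$ of $E_{\boldsymbol l'}[\Omega]$ is a multiple of the character with frequency

$$\big(\langle v_{l'_j,f_j},u_{l_j}\rangle\big)_{j\le M}.$$

At least $M/2$ coordinates of this frequency lie in $[-a/64,a/64]$. That interval contains at most $a/16$ integers. Modulo $a$, the number of such frequencies is therefore at most $2^Ma^M16^{-M/2}=\rho$. Their characters span a subspace that contains all the required columns, which proves part 2. □

## Appendix B: Proof of Lemma 2

*Step 1: A basic cipher.* Take the objects of Lemma 1, with $a$ constant and $H\le N$. The columns of the cipher are the pairs $p=(i,\Omega)$ with $\Omega\in\mathcal P_i$, and $g_p$ is the indicator vector of $\Omega$. Let $V_p\in\mathbb F_q^{\ell\times\rho}$ span the subspace in part 2 of that lemma. Put $N_0=\lceil N/\ell\rceil$.

Choose independent uniform matrices

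$$S_1,\dots,S_L\in\mathbb F_q^{\ell\times N_0},\qquad X_1,\dots,X_R\in\mathbb F_q^{H\times N_0},$$

and set $Y=\sum_iE_iS_i$. For $I\in[H]$, the hint entry $h_r(I)$ is the inner product of row $I$ of $X_r$ with row $I$ of $Y$.

For $p=(i,\Omega)$, define the key $w_p\in\mathbb F_q^{\rho\times N_0}$ by

$$\sum_{i'\ne i}E_{i'}[\Omega]S_{i'}=V_pw_p .$$

Put $\phi_{r,p}=V_p^\top X_r[\Omega]$ and $A_{r,p}=E_i[\Omega]^\top X_r[\Omega]$. Then

$$\langle g_p,h_r\rangle=\langle X_r[\Omega],Y[\Omega]\rangle=\langle A_{r,p},S_i\rangle+\langle\phi_{r,p},w_p\rangle. \tag{13}$$

Publish the $X_r$, the $\phi_{r,p}$, and

$$z_{r,p}=\langle A_{r,p},S_i\rangle+\xi_{r,p}+u_{r,p},$$

where the $\xi_{r,p}$ are independent LWE errors. By (13), the left side of (3) equals $|\xi_{r,p}|$. All of these are at most $N$, except with probability $2^{-\Omega(N)}$.

To prove that the message is hidden, replace the values $z_{r,(i,\Omega)}$ by uniform ones, one index $i$ at a time. For fixed $i$, the blocks of $\mathcal P_i$ are disjoint and every $E_i[\Omega]$ is invertible. Hence the map

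$$(X_r)_r\longmapsto\big(A_{r,(i,\Omega)}\big)_{r,\ \Omega\in\mathcal P_i}$$

is a linear bijection.

A reduction can therefore use the coefficient vectors of an LWE challenge as the $A_{r,(i,\Omega)}$, and solve for the $X_r$. It adds the message to the challenge values to obtain the $z_{r,(i,\Omega)}$. It generates the values for larger indices with its own secrets, and those for smaller indices uniformly. It never needs a key or a hint, since these are not public.

The challenge has dimension $\ell N_0\ge N$. An $N$-dimensional challenge is extended to this dimension by appending uniform coordinates with a known uniform secret. By Assumption 1, each of the polynomially many replacements is undetectable. At the end, the $z_{r,p}$ are uniform and independent of the $X_r$ and the message.

We have obtained a split cipher with

$$T/H=L/\ell\ge2^{\eta aM},\qquad c=\rho N_0\le2^{1-M}N,\qquad B=N, \tag{14}$$

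in which every $g_p$ is the indicator of $\ell$ coordinates.

*Step 2: Composition.* Take a basic cipher with parameters $(T,H,c,N)$ and block size $\ell$. Take any split cipher with parameters $(T',H',c',B')$ and $T'\ge H$. We combine them into a split cipher with parameters

$$\big(T\lfloor T'/H\rfloor,\ \ H',\ \ c+\ell c',\ \ N+\ell B'\big). \tag{15}$$

The new columns are the pairs $(j,p)$ with $j\le\lfloor T'/H\rfloor$ and $p\le T$. Encrypt $u_{r,(j,p)}$ with the basic cipher, in row $(r,j)$ and column $p$. Then encrypt each resulting hint entry $h_{(r,j)}(I)$ with the second cipher, in row $r$ and column $(j,I)$. Mark the output of the second cipher with primes.

Let $\Omega$ be the support of $g_p$. Applying (3) to both ciphers shows that

$$z_{(r,j),p}+\langle\phi_{(r,j),p},w_p\rangle-\sum_{I\in\Omega}\Big(z'_{r,(j,I)}+\langle\phi'_{r,(j,I)},w'_{(j,I)}\rangle-\langle g'_{(j,I)},h'_r\rangle\Big)$$

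is within $N+\ell B'$ of $u_{r,(j,p)}$. This has the form required by (3). The new hint is $h'_r$, the new fixed vector is $-\sum_{I\in\Omega}g'_{(j,I)}$, and the new key is $\big(w_p,(w'_{(j,I)})_{I\in\Omega}\big)$.

The public data are those of the two ciphers, together with functions of them. Conditioned on the basic cipher's randomness, the second message is fixed. So we may first replace the public data of the second cipher by its fixed distribution, and then do the same for the basic cipher. This proves (15).

*Step 3: Choice of levels.* Let $a_j=2^{\nu_j}$, where

$$\nu_1=\lceil\log a_0\rceil,\qquad \nu_{j+1}=\nu_j+\lceil\log\nu_j\rceil+2 .$$

Then $a_{j+1}\ge4\nu_ja_j$, and consequently

$$\sum_{i>j}\frac1{a_i}\le\frac1{2\nu_ja_j}. \tag{16}$$

Also $\nu_j=O(j\log(j+1))$, so $\sum_j1/\nu_j$ diverges. Fix $J$ with $\eta\epsilon\sum_{j\le J}1/\nu_j>C$, and take $a=a_J$. Every $a_j$ with $j\le J$ divides $a$.

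At level $j$, use the basic cipher with parameters $a_j$ and $M_j=\lfloor\epsilon\log N/(\nu_ja_j)\rfloor$. By (14), with implied constants independent of $N$,

$$\Omega(N^\epsilon)\le H_j\le N^\epsilon,\qquad \ell_j\le N^{\epsilon/a_j},$$

$$c_j\le4N^{1-\epsilon/(\nu_ja_j)},\qquad T_j/H_j=\Omega\big(N^{\eta\epsilon/\nu_j}\big).$$

Start with level 1. For $j=2,\dots,J$, apply Step 2 with level $j$ as the basic cipher and the cipher built so far as the second one. For large $N$ the number of columns always exceeds $N^\epsilon\ge H_j$, so Step 2 applies. It multiplies the number of columns by at least $T_j/(2H_j)$.

For large $N$, the final cipher therefore has at least $N^C$ columns, and its hint length is $H_1\le N^\epsilon$. By (15) and (16), its key length is

$$\sum_{j\le J}c_j\prod_{j<i\le J}\ell_i\le4J\,N^{1-\epsilon/(2\nu_Ja_J)},$$

and its error bound is at most $JN\prod_{i\le J}\ell_i\le N^2$. The lemma follows with $\gamma_0=\epsilon/(4\nu_Ja_J)$. □

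## References

[1] H. Ge, J. Wen, W. Chen, J. Weng, and M.-J. Lai, "Stable sparse recovery with three unconstrained analysis based approaches," manuscript.

[2] E. J. Candès, Y. C. Eldar, D. Needell, and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, vol. 31, 2011.

[3] J. Lin and S. Li, "Sparse recovery with coherent tight frames via analysis Dantzig selector and analysis LASSO," *Appl. Comput. Harmon. Anal.*, vol. 37, 2014.

[4] Y. Shen, B. Han, and E. Braverman, "Stable recovery of analysis based approaches," *Appl. Comput. Harmon. Anal.*, vol. 39, 2015.

[5] M. A. Davenport, D. Needell, and M. B. Wakin, "Signal space CoSaMP for sparse recovery with redundant dictionaries," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[6] R. Giryes and M. Elad, "Can we allow linear dependencies in the dictionary in the sparse synthesis framework?" arXiv:1303.5655.

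[7] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," arXiv:1402.1918.

[8] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588.

[9] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Sparse linear regression and lattice problems," *TCC*, 2024.

[10] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," arXiv:2402.15409.

[11] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," arXiv:2402.14103.

[12] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211.

[13] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, vol. 56, 2009.

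[14] A. Schönhage, "Partial and total matrix multiplication," *SIAM J. Comput.*, vol. 10, 1981; D. Coppersmith, "Rapid multiplication of rectangular matrices," *SIAM J. Comput.*, vol. 11, 1982.

[15] J. Alman and V. Vassilevska Williams, preprint on triangles in sparse lopsided graphs, 2026. Cited from memory for the idea only; no proof here depends on it.

[16] Z. Dvir, P. Gopalan, and S. Yekhanin, "Matching vector codes," *SIAM J. Comput.*, vol. 40, 2011.

[17] M. Naor and O. Reingold, "Synthesizers and their application to the parallel construction of pseudo-random functions," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[18] Z. Brakerski and V. Vaikuntanathan, "Efficient fully homomorphic encryption from (standard) LWE," *FOCS*, 2011.

[19] Y. Dodis, S. Halevi, R. D. Rothblum, and D. Wichs, "Spooky encryption and its applications," *CRYPTO*, 2016; E. Boyle, L. Kohl, and P. Scholl, "Homomorphic secret sharing from lattices without FHE," *EUROCRYPT*, 2019.

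[20] D. Beaver and J. Feigenbaum, "Hiding instances in multioracle queries," *STACS*, 1990; B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, 1998.

[21] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, 1994.

[22] B. Barak, R. Shaltiel, and A. Wigderson, "Computational analogues of entropy," *RANDOM*, 2003.
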